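# Iterated-logarithm minimax rates for conditional autoregressive Hilbertian processes with explosive regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conditional autoregressive Hilbertian process (CARH), the operator that carries one curve to the next is an unknown function of an observed covariate. The model was introduced under the assumption that these operators are contractions. We determine the worst-case cost of removing this assumption.

We take Gaussian innovations with unknown covariance and a $d$-dimensional Markov covariate whose densities are bounded above and below. The operators range over a ball with decaying matrix entries that are $s$-Hölder in the covariate. The data are a fixed number $r$ of independent trajectories of length $n$, started at zero. Suppose that the operators contract $(m+1)$-dimensional volumes, with $m<\dim H$, and that the ball is large enough to allow $m$ expanding directions. For $r>m$, the minimax rate in probability, in a covariance-weighted $L^2$ loss, is
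$$(\log\log\cdots\log n)^{-s/(2s+d)},\qquad\text{with exactly } m \text{ logarithms.}$$
The lower bound holds for every $r$, and for $r<m$ no estimator is uniformly consistent. In $\mathbb R^p$ with no stability condition, every $r$ is settled: uniform consistency is possible if and only if $r\ge p$, and the rate then has $p-1$ logarithms.

*Keywords:* Functional data, Exogenous covariate, Explosive autoregression, Minimax rate.
*MSC:* 62G08, 62M10, 62C20.

## 1. Introduction

Let $Z=(Z_t)$ be a sequence of random elements of a separable Hilbert space $H$. The basic forecasting model for such a sequence is the autoregressive Hilbertian process $Z_t=\rho Z_{t-1}+\epsilon_t$; see Bosq [3], and Mas and Roche [13] for minimax prediction. Exogenous information can be brought in by letting the operator depend on an observed covariate:
$$Z_t=\rho_{V_t}Z_{t-1}+\epsilon_t. \tag{1}$$
Guillas [8] studied a Bernoulli covariate and allowed one of the two regimes to be explosive. Cugliari [5] introduced the CARH model, in which the covariate is continuous and $v\mapsto\rho_v$ is estimated nonparametrically. His analysis requires the norms of the operators to be bounded by a constant smaller than one. The finite-dimensional theory of functional-coefficient autoregressions also works with stationary mixing processes (Cai, Fan and Yao [4]).

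Is stability only a technical convenience here? Experience with constant coefficients suggests that it is. Least squares is consistent for scalar autoregressions of any order, wherever the roots lie (Lai and Wei [11]). For vector autoregressions it attains the parametric rate up to logarithms, provided that the explosive eigenvalues have geometric multiplicity one (Sarkar and Rakhlin [15]). Without this proviso least squares can fail (Anderson [1], Phillips and Magdalinos [14]). Tsiamis and Pappas [17] showed that weakly excited linear systems can require a sample size exponential in the dimension.

We show that the answer for CARH processes is very different. We measure instability by an integer $m$ such that all the $\rho_v$ contract $(m+1)$-dimensional volumes. The case $m=0$ is the contraction condition of [5]. Under the assumptions of Section 2, for $m<\dim H$ and a large enough ball of operators, the minimax rate from more than $m$ independent trajectories is Stone's rate [16] with $n$ replaced by its $m$-fold iterated logarithm. The trajectory length needed for a given accuracy is therefore a tower of exponentials of height $m$. This happens even when the noise excites every direction and the covariates are independent and uniform. We know of no earlier minimax theory for a nonparametric operator function in (1) in the unstable case.

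For the lower bound, a tiny rough perturbation of one coefficient is multiplied by an exploding coordinate, and so hides all slower coordinates after a logarithmic time. This can be repeated once for each unstable direction. Rough nuisance functions that imitate noise are a known device (Wang, Brown, Cai and Levine [19]). A related masking of the innovation variance occurs in explosive scalar random coefficient models (Berkes, Horváth and Ling [2]).

The upper bound must handle operators that do not commute and have no common invariant subspace. We construct moving subspaces on which $\rho$ has already been learned very precisely, and show that each new trajectory either adds one dimension to them or finishes the estimation. The construction is a finite-sample analogue of the averaging of directions used for random matrix products (Furstenberg and Kifer [7]). The volume condition comes from the dimension theory of attractors (Douady and Oesterlé [6]). Our weights are related to self-weighting (Ling [12]) and to uncertainty weighting (He, Zhou, Zhang and Gu [9]).

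Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 explains them on an example. Appendix A recalls facts about volumes, and Appendix B contains the proofs.

## 2. CARH processes with explosive regimes

### 2.1. Preliminaries

The space $H$ is real, has dimension $p\in\{1,2,\dots,\infty\}$, and has an orthonormal basis $(e_i)$. We write $(x\otimes y)z=\langle x,z\rangle y$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. The singular values of a compact operator $T$ are $\varsigma_1(T)\ge\varsigma_2(T)\ge\cdots$, with $\varsigma_i=0$ for $i>p$.

For a family of operators $f=(f_v)_{v\in[0,1]^d}$, put $f_{ij}(v)=\langle e_i,f_ve_j\rangle$ and $\|f\|_\infty=\sup_v\|f_v\|_2$. The usual Hölder norm of order $s>0$ on $[0,1]^d$ is $\|\cdot\|_{C^s}$. Finally,
$$\alpha=\frac{s}{2s+d},\qquad \log^{(0)}n=n,\qquad\log^{(j+1)}n=\log\log^{(j)}n .$$

### 2.2. The model

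We observe $r$ independent copies of $(V_t,Z_t)_{1\le t\le n}$, generated by (1) with $Z_0=0$. The number $r$ is fixed and $n\to\infty$. Stationarity is not assumed.

Fix $K>1$ and $\Sigma_0=\sum_i\sigma_i^2\,e_i\otimes e_i$, with $\sigma_i>0$ and $\sum_i\sigma_i^2<\infty$. Fix also a positive nonincreasing sequence $(a_i)$ with $a_i=O(i^{-b})$ for some $b>1+s/d$. This decay condition is void if $p<\infty$.

**Assumptions 2.1.**

1. $\rho$ belongs to $\mathcal R=\{\rho:\ \|\rho_{ij}\|_{C^s}\le a_ia_j\text{ for all }i,j\}$.
2. $(V_t)_{t\ge1}$ is a homogeneous Markov chain on $[0,1]^d$ whose initial and transition densities take values in $[K^{-1},K]$.
3. The $\epsilon_t$ are i.i.d. centred Gaussian and independent of $V$. Their covariance $\Sigma$ satisfies $K^{-1}\Sigma_0\preceq\Sigma\preceq K\Sigma_0$.

Both $\Sigma$ and the law of $V$ are unknown. Now fix $M\in(0,1)$ and an integer $m\ge0$.

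**Assumption 2.2.** For every $v$, $\ \varsigma_1(\rho_v)\cdots\varsigma_{m+1}(\rho_v)\le M$.

Let $\mathcal P_m$ be the set of models satisfying Assumptions 2.1 and 2.2. Put $L=\max(2,\sum_ia_i^2)$, so that $\|\rho\|_\infty\le L$ on $\mathcal R$. Since $\varsigma_1\cdots\varsigma_k\le(L^2/k)^{k/2}$, Assumption 2.2 holds on all of $\mathcal R$ when $m$ is large enough. It is also automatic when $m\ge p$.

### 2.3. Associated seminorms

For a family $f$, define
$$G_f=\int f_v^*f_v\,dv,\qquad q_f(x)^2=\langle x,G_fx\rangle=\int\|f_vx\|^2dv,\qquad \|f\|_0^2=\operatorname{tr}(G_f\Sigma_0).$$
Our loss is $\|\hat\rho-\rho\|_0$, and all diameters refer to this norm. When $p<\infty$ it is equivalent to the $L^2$ norm of the matrix entries.

The loss also controls forecasting. On a new trajectory, the excess mean squared error of the forecast $\hat\rho_{V_{t+1}}Z_t$ is at least $K^{-2}\|\hat\rho-\rho\|_0^2$ for every $t\ge1$. For $t=1$ it is at most $K^2\|\hat\rho-\rho\|_0^2$.

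For a nonempty set $\mathcal C\subset\mathcal R$ of candidates and $\delta>0$, put
$$U_{\mathcal C}(x)=\sup_{f\in\mathcal C-\mathcal C}\ \sup_v\|f_vx\|,\qquad |x|_{\mathcal C,\delta}=\sup_{f\in\mathcal C-\mathcal C}\ \sup_v\frac{\|f_vx\|}{\max(\|f\|_\infty,\delta)} .$$
These seminorms measure how much the candidates disagree at $x$. They satisfy
$$|x|_{\mathcal C,\delta}\le\min\{\|x\|,\ U_{\mathcal C}(x)/\delta\}. \tag{2}$$

### 2.4. Estimation of $\rho$

Take a nonempty compact set $\mathcal C\subset\mathcal R$, one trajectory, and a horizon $N\le n$. Put
$$\delta=N^{-\alpha},\qquad w_t=1/\max(1,|Z_t|_{\mathcal C,\delta}).$$
Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal C$ for $\|\cdot\|_\infty$, and let $\tilde\rho$ minimise
$$\sum_{t=0}^{N-1}w_t^2\,\|Z_{t+1}-\rho'_{V_{t+1}}Z_t\|^2$$
over $\rho'\in\mathcal N$. The *refinement* of $\mathcal C$ at horizon $N$ is
$$\mathcal C'=\Big\{\rho'\in\mathcal C:\ \sum_{t=0}^{N-1}w_t^2\,q_{\rho'-\tilde\rho}(Z_t)^2\le A_0N\delta^2\Big\}. \tag{3}$$
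This set is compact and contains $\tilde\rho$.

Start from $\mathcal C_0=\mathcal R$ and $N_0=n$. For $j=0,\dots,r-1$, let $\mathcal C_{j+1}$ be the refinement of $\mathcal C_j$ at horizon $N_j$, computed from trajectory $j+1$, and put $N_{j+1}=\lfloor c\log N_j\rfloor$. The estimator $\hat\rho_n$ is any element of $\mathcal C_r$.

The constants $A_0$ and $c$ are specified in Appendix B. The procedure is defined for all large $n$, and we take all selections from compact sets to be measurable. We make no claim of computational efficiency.

## 3. Main results

Throughout, put
$$\mu=\min(m,p-1),\qquad \psi_n=\big(\log^{(\mu)}n\big)^{-s/(2s+d)}.$$

### 3.1. Convergence of the estimator

**Theorem 3.1.** *The constants $A_0$ and $c$ can be chosen, depending only on $r$ and the constants in Assumptions 2.1, so that the following holds. If $r>\mu$, then for every $\varepsilon>0$ there is $A_\varepsilon<\infty$ such that*
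$$\limsup_{n\to\infty}\ \sup_{\mathcal P_m}\ \mathbb P\big(\|\hat\rho_n-\rho\|_0>A_\varepsilon\psi_n\big)\le\varepsilon .$$

The estimator uses neither $m$ nor $M$. It attains the bound simultaneously for all $m$ with $\mu<r$.

### 3.2. Lower bounds

The ball $\mathcal R$ must leave room for expanding directions, so the lower bounds assume that
$$a_i>1\qquad\text{for }1\le i\le\min(m,p). \tag{4}$$
Infima below are over all estimators based on the $r$ trajectories.

**Theorem 3.2.** *Assume (4), and let $r\ge1$ be arbitrary.*

1. *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\rho_n}\ \sup_{\mathcal P_m}\ \mathbb P\big(\|\check\rho_n-\rho\|_0\ge c_\varepsilon\psi_n\big)\ge1-\varepsilon .$$
2. *For every sequence of estimators $\check\rho_n$ and every positive sequence $\psi_n'=o(\psi_n)$, there is a single model in $\mathcal P_m$ under which*
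$$\limsup_{n\to\infty}\mathbb P\big(\|\check\rho_n-\rho\|_0>\psi_n'\big)=1 .$$

*Both statements remain true if it is known that $\Sigma=\Sigma_0$ and that the $V_t$ are i.i.d. uniform.*

Thus $\psi_n$ is the minimax rate when (4) holds and $r>\mu$. The second statement shows that the slow convergence also occurs for models that do not change with $n$.

Several trajectories are needed in general.

**Theorem 3.3.** *Assume (4) and $r<\min(m,p)$. There is $c_0>0$ such that, for every $n$,*
$$\inf_{\check\rho_n}\ \sup_{\mathcal P_m}\ \mathbb P\big(\|\check\rho_n-\rho\|_0\ge c_0\big)\ge c_0 .$$
*This remains true if $\rho_v$ is known not to depend on $v$.*

The proof uses the repeated explosive root of [1, 14] and the classical reflection of a root in the unit circle. It shows that, when $\Sigma$ is unknown, this example rules out uniform consistency for every estimator.

### 3.3. Finite dimension without stability

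Taking $m=p$ in the three theorems gives a complete answer.

**Corollary 3.4.** *Let $H=\mathbb R^p$ and $a_p>1$, and impose only Assumptions 2.1. If $r<p$, no estimator is uniformly consistent. If $r\ge p$, the minimax rate in probability is*
$$\big(\log^{(p-1)}n\big)^{-s/(2s+d)}.$$

For $1\le m<p$, the theorems settle every $r$ except $r=m$, where we prove only the lower bound. We also do not determine whether knowing $\Sigma$ reduces the number of trajectories needed.

## 4. An example

This section is informal. Take $H=\mathbb R^3$ and
$$\rho_v=\begin{pmatrix}4+g_1(v)&g_2(v)&g_3(v)\\0&2&0\\0&0&0\end{pmatrix},$$
with small unknown functions $g_i$. The three coordinates of $Z_t$ have sizes of roughly $4^t$, $2^t$ and $1$. All information about the $g_i$ comes from the first row of (1).

The first coordinate dominates, so we obtain almost noiseless values of $g_1$ at about $n$ points. Interpolating between them still leaves an error that is polynomial in $1/n$. After multiplication by $4^t$, this error exceeds the contribution of $g_2$ once $t$ is a large multiple of $\log n$.

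Hence only about $\log n$ observations carry information on $g_2$, which is learned to an accuracy polynomial in $1/\log n$. After multiplication by $2^t$, this second error hides $g_3$ once $t$ is a large multiple of $\log\log n$. The function $g_3$ must therefore be estimated from about $\log\log n$ noisy observations.

## Appendix A. Volumes in Hilbert spaces

Put $\operatorname{vol}(x_1,\dots,x_j)=\det(\langle x_i,x_k\rangle)^{1/2}$, with value $1$ for $j=0$. Then
$$\operatorname{vol}(x_1,\dots,x_j,x)=\operatorname{vol}(x_1,\dots,x_j)\operatorname{dist}\big(x,\operatorname{span}(x_1,\dots,x_j)\big). \tag{5}$$
Let $u_1,\dots,u_j$ be an orthonormal basis of a subspace $F$ containing $x_1,\dots,x_j$. For a bounded operator $T$,
$$\operatorname{vol}(Tx_1,\dots,Tx_j)=\operatorname{vol}(Tu_1,\dots,Tu_j)\operatorname{vol}(x_1,\dots,x_j). \tag{6}$$
The first factor on the right is the product of the singular values of $T|_F$. For compact $T$, it is at most $\varsigma_1(T)\cdots\varsigma_j(T)$.

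## Appendix B. Proofs

The symbol $\lesssim$ hides constants depending only on $r$ and the fixed parameters of the class. Constants that also depend on $\varepsilon$ are written $A_\varepsilon$. All $o(1)$ terms are uniform over the class.

For one trajectory, let $\mathcal F_t=\sigma(V_k,\epsilon_k:k\le t)$ and
$$\Pi_{t,k}=\rho_{V_{t+k}}\cdots\rho_{V_{t+1}},\qquad \Pi_k=\Pi_{0,k},\qquad\Pi_{t,0}=I.$$
Let $\mathbb Q$ be the law of the covariate chain when $V_1$ is uniform. By Assumptions 2.1,
$$K^{-1}\mathbb Q\le\operatorname{Law}(V_{t+1},V_{t+2},\dots\mid\mathcal F_t)\le K\mathbb Q. \tag{7}$$

### Three lemmas

**Lemma B.1.**

1. *Every $\delta$-separated subset of $\mathcal R$ or of $\mathcal R-\mathcal R$ has log-cardinality $\lesssim\delta^{-d/s}$.*
2. *There is $\kappa\in(0,1]$, depending only on $s,d,b$, such that for every nonempty $\mathcal C\subset\mathcal R$ and every random vector $x$ with $\|x\|\le1$,*
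$$\mathbb E\,U_{\mathcal C}(x)\lesssim\Big(\sup_{f\in\mathcal C-\mathcal C}\mathbb E\,q_f(x)^2\Big)^\kappa .$$

*Proof.* A $C^s$ ball of radius $R$ has sup-norm $\delta$-entropy $\lesssim(R/\delta)^{d/s}$ [10]. Cover the entry $(i,j)$ to accuracy $\delta/(2ij)$, using only the zero function when that suffices. This gives a $\delta$-cover for $\|\cdot\|_\infty$ of log-cardinality
$$\lesssim\delta^{-d/s}\Big(\sum_i(ia_i)^{d/s}\Big)^2.$$
The series converges because $b>1+s/d$. This proves the first claim. Since $\mathcal R$ is closed, it is compact.

For the second claim, let $\beta\in(0,4L^2]$ bound the supremum. Let $x'$ be the projection of $x$ on the first $J$ basis vectors, and $S=\mathbb E\,x'\otimes x'$. Uniformly in $f\in\mathcal R-\mathcal R$, we have $q_f(x-x')^2\lesssim J^{1-2b}$. We can write $x'=S^{1/2}y$ almost surely, with $\mathbb E\|y\|^2\le J$. For $f\in\mathcal C-\mathcal C$,
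$$q_f(x')^2\le\operatorname{tr}(G_fS)\|y\|^2\lesssim(\beta+J^{1-2b})\|y\|^2 .$$
Taking $J=\lceil\beta^{-1/2}\rceil$ gives
$$\mathbb E\sup_fq_f(x)^2\lesssim J\beta+J^{2-2b}\lesssim\beta^{\min(1/2,\,b-1)} .$$
The functions $v\mapsto\|f_vx\|$ are uniformly bounded and uniformly Hölder of order $s'=\min(s,1)$. If such a function has maximum $z$, it is at least $z/2$ on a set of measure $\gtrsim z^{d/s'}$. Hence $z^{2+d/s'}\lesssim q_f(x)^2$, and Jensen's inequality completes the proof. ∎

**Lemma B.2.** *Consider sums of at most $N$ terms.*

1. *If $\xi_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then with probability at least $1-e^{-z}$,*
$$\sum_t\mathbb E(\xi_t\mid\mathcal F_t)\le2\sum_t\xi_t+2z.$$
2. *If $\xi_t$ is $\mathcal F_{t+\ell}$-measurable with values in the unit ball of a separable Hilbert space, then with probability at least $1-2\ell N^{-1/2}$,*
$$\Big\|\sum_t\big(\xi_t-\mathbb E(\xi_t\mid\mathcal F_t)\big)\Big\|\le N^{3/4}.$$

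*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_t\{\frac12\mathbb E(\xi_t\mid\mathcal F_t)-\xi_t\}$ has mean at most one. In the second claim, centred terms at distance at least $\ell$ are orthogonal, so the sum has second moment at most $2\ell N$. Apply Markov's inequality in both cases. ∎

**Lemma B.3.** *There is $A_0$, depending only on the constants in Assumptions 2.1, with the following property. If $\mathcal C$ is deterministic and contains $\rho$, then $\rho\in\mathcal C'$ with probability at least $1-3e^{-N\delta^2}$.*

*Proof.* For $\rho'\in\mathcal N$, put
$$\Delta_t=w_t(\rho'-\rho)_{V_{t+1}}Z_t,\qquad Q(\rho')=\sum_t\|\Delta_t\|^2,\qquad W(\rho')=\sum_tw_t\langle\Delta_t,\epsilon_{t+1}\rangle .$$
The choice of weights gives $\|\Delta_t\|\le\max(\|\rho'-\rho\|_\infty,\delta)\le2L$. In particular, $Q\le N\delta^2$ at the point of $\mathcal N$ nearest to $\rho$.

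Let $\bar\sigma^2=K\operatorname{tr}\Sigma_0$ and $z=\log|\mathcal N|+N\delta^2$. Since $\delta^{-d/s}=N\delta^2$, we have $z\lesssim N\delta^2$. For every real $\lambda$,
$$\mathbb E\exp(\lambda W-\lambda^2\bar\sigma^2Q/2)\le1.$$
Take $\lambda=\pm1/(2\bar\sigma^2)$. With probability at least $1-2e^{-N\delta^2}$, we obtain $|W|\le Q/4+2\bar\sigma^2z$ on all of $\mathcal N$. As $\tilde\rho$ minimises $Q-2W$, it follows that $Q(\tilde\rho)\lesssim N\delta^2$.

By (7), $\mathbb E(\|\Delta_t\|^2\mid\mathcal F_t)\ge K^{-1}w_t^2q_{\rho'-\rho}(Z_t)^2$. Apply Lemma B.2(1) to $\|\Delta_t\|^2/(4L^2)$, with a union bound over $\mathcal N$. This gives $\sum_tw_t^2q_{\tilde\rho-\rho}(Z_t)^2\lesssim N\delta^2$, as required. ∎

### Proof of Theorem 3.1

Fix a model in $\mathcal P_m$. Put
$$\eta=\alpha/3<1/6,\qquad B=(r+1)\log(eL),\qquad c=\frac{\kappa\eta}{3B}.$$
For the analysis only, choose $\tau\in(0,1]$ with $M\le e^{-(\mu+2)\tau}$, and put $\pi_0=\tau/(3BK)$.

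We call $\mathcal C$ *$(j,N)$-framed* if, for each $1\le\ell\le N$, there are orthonormal vectors $u_1,\dots,u_j$ for which the following two properties hold together with $\mathbb Q$-probability at least $\pi_0$:
$$\operatorname{vol}(\Pi_\ell u_1,\dots,\Pi_\ell u_j)\ge e^{-j\tau\ell}, \tag{F1}$$
$$U_{\mathcal C}(\Pi_ku_i)\le e^{-BN}\qquad(0\le k\le\ell,\ 1\le i\le j). \tag{F2}$$
Thus the dynamics carry a $j$-dimensional subspace that loses little volume and on which all candidates almost agree. Every set is $(0,N)$-framed.

**Proposition B.4.** *Let $0\le j\le\mu<r$ and $\varepsilon>0$. Let $\mathcal C\ni\rho$ be deterministic, compact and $(j,N)$-framed, and let $\mathcal C'$ be its refinement at horizon $N$. For $N$ large, uniformly in the model and in $\mathcal C$, with probability at least $1-\varepsilon$ we have $\rho\in\mathcal C'$ and:*

1. *if $j<\mu$, either $\operatorname{diam}\mathcal C'\le N^{-\eta}$ or $\mathcal C'$ is $(j+1,\lfloor c\log N\rfloor)$-framed;*
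2. *if $j=\mu$, then $\operatorname{diam}\mathcal C'\le A_\varepsilon N^{-\alpha}$.*

To deduce the theorem, apply the proposition successively, conditionally on the preceding trajectories and with $\varepsilon/r$ in place of $\varepsilon$. Stop when a diameter bound occurs. With probability at least $1-\varepsilon$, some $\mathcal C_{j+1}$ with $j\le\mu$ then contains $\rho$ and has diameter at most $A_\varepsilon N_\mu^{-\alpha}$. Here we use $N_j^{-\eta}=o(N_\mu^{-\alpha})$ for $j<\mu$. This set also contains $\hat\rho_n$, and $N_\mu\asymp\log^{(\mu)}n$.

*Proof of Proposition B.4.* Lemma B.3 gives $\rho\in\mathcal C'$ with probability $1-o(1)$. Also with probability $1-o(1)$,
$$\max_{t\le N}\|\epsilon_t\|\le\log N,\quad\text{and hence}\quad\|Z_{t+k}-\Pi_{t,k}Z_t\|\le L^k\log N\quad(t+k\le N). \tag{8}$$
In particular, $\|Z_t\|\le L^t\log N$.

**Step 1. Finding a good block of times.** Choose $\theta\in(0,1)$ with $\theta\log L=(1-\theta)\tau/8$. The times $\lfloor\theta^i(N-1)\rfloor$, $0\le i\le k_0$, delimit $k_0$ blocks.

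For a block $[t_-,t_+]$ of length $\Lambda=t_+-t_-$, take the vectors $u_1,\dots,u_j$ that the definition provides for $\ell=\Lambda$. Call the block *good* if (F1) and (F2) hold with $\Pi_{t_-,k}$ in place of $\Pi_k$. By (7), this has conditional probability at least $\pi_0/K$ given $\mathcal F_{t_-}$. We may therefore fix $k_0=k_0(\varepsilon)$ so that some block is good with probability at least $1-\varepsilon/2$. Every block has $\Lambda\ge N/A_\varepsilon$.

On each block define the adapted quantities
$$F_t=\operatorname{span}(\Pi_{t_-,t-t_-}u_i)_{i\le j},\qquad\omega_t=\operatorname{vol}(\Pi_{t_-,t-t_-}u_i)_{i\le j},$$
$$X_t=Z_t-P_{F_t}Z_t,\qquad D_t=\|X_t\|,$$
where $P_F$ is the orthogonal projection on $F$. Note that $F_{t+1}=\rho_{V_{t+1}}F_t$.

All concentration inequalities below are applied to each of the $k_0$ blocks without conditioning on its being good. Their total failure probability is $o(1)$. We argue on their intersection with (8), and on a good block. The choice of $\theta$ gives
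$$\log(1+D_{t_-})\le\tau\Lambda/4 . \tag{9}$$

By (F1) and (6), $\omega_t\ge e^{-j\tau\Lambda}L^{-j(t_+-t)}$. So $\dim F_t=j$ throughout the block. If $j\ge1$, the smallest singular value of $\Pi_{t_-,t-t_-}$ on $F_{t_-}$ is at least $\omega_tL^{-(j-1)(t-t_-)}\ge(eL)^{-jN}$. Together with (F2), this yields
$$U_{\mathcal C}(x)\le(eL)^{-N}\|x\|\qquad(x\in F_t). \tag{10}$$
Consequently $U_{\mathcal C}(Z_t-X_t)\le\delta$, and (2) gives $w_t\ge1/(1+D_t)$. From (3) we obtain
$$\sum_{t=t_-}^{t_+}\frac{q_f(X_t)^2}{(1+D_t)^2}\lesssim N\delta^2\qquad\text{for all }f\in\mathcal C'-\mathcal C'. \tag{11}$$

**Step 2. Times at which $D_t$ is small are informative.** Fix $T_0\ge1$ such that $\mathbb P(\|\epsilon_1\|>T_0)\le1/12$ throughout the class. For a deterministic $T\ge T_0$, let $S(T)$ be the number of $t\in[t_-,t_+)$ with $D_t\le T$. We claim that, outside an event of probability $o(1)$,
$$S(T)\,(\operatorname{diam}\mathcal C')^2\lesssim T^2N\delta^2. \tag{12}$$

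Put
$$Y_t=\rho_{V_{t+1}}X_t+\epsilon_{t+1},\qquad\chi_t=\mathbf 1\{D_t\le T,\ \|\epsilon_{t+1}\|\le T\}.$$
Then $X_{t+1}=Y_t-P_{F_{t+1}}Y_t$. When $\chi_t=1$, we have $D_{t+1}\le\|Y_t\|\le(L+1)T$. Thus (10) and (11) give
$$\sum_t\chi_tq_f(Y_t)^2\lesssim T^2N\delta^2\qquad(f\in\mathcal C'-\mathcal C').$$

For a deterministic $g\in\mathcal R-\mathcal R$, the symmetry of $\epsilon_{t+1}$ gives, on $\{D_t\le T\}$,
$$\mathbb E\big(\chi_tq_g(Y_t)^2\mid\mathcal F_t\big)\ge\mathbb E\big[q_g(\epsilon_1)^2\mathbf 1\{\|\epsilon_1\|\le T\}\big]\ge\tfrac12\mathbb E\,q_g(\epsilon_1)^2\ge\frac{\|g\|_0^2}{2K}.$$
The middle inequality follows from Cauchy–Schwarz and the Gaussian bound $\mathbb Eq_g(\epsilon_1)^4\le3(\mathbb Eq_g(\epsilon_1)^2)^2$.

Apply Lemma B.2(1) to $\chi_tq_g(Y_t)^2/(2L(L+1)T)^2$, for all $g$ in a fixed maximal $\delta$-separated subset of $\mathcal R-\mathcal R$. With probability $1-o(1)$, all such $g$ satisfy
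$$S(T)\|g\|_0^2\lesssim\sum_t\chi_tq_g(Y_t)^2+T^2N\delta^2 .$$
Choosing $g$ within $\delta$ of $f$ proves (12).

**Step 3. The case $j=\mu$.** Suppose first that $\mu=m$. By (5), (6) and Assumption 2.2,
$$\omega_{t+1}\operatorname{dist}(\rho_{V_{t+1}}Z_t,F_{t+1})\le M\omega_tD_t .$$
Hence $D_{t+1}\le\beta_tD_t+\|\epsilon_{t+1}\|$, where $\beta_t=M\omega_t/\omega_{t+1}\ge ML^{-m}$. It follows that
$$\log\frac{1+D_{t+1}}{1+D_t}\le\log\beta_t+\frac{L^m}{M}\cdot\frac{1+\|\epsilon_{t+1}\|}{1+D_t}.$$
By (F1), $\sum_t\log\beta_t\le\Lambda(\log M+m\tau)\le-2\tau\Lambda$, where the sum is over $[t_-,t_+)$. Summing and using (9), we find
$$\sum_t\frac{1+\|\epsilon_{t+1}\|}{1+D_t}\gtrsim\Lambda .$$
With probability $1-o(1)$, $\sum_t(1+\|\epsilon_{t+1}\|)^2\lesssim\Lambda$. Cauchy–Schwarz then gives
$$\Lambda\lesssim\sum_t(1+D_t)^{-2}\le S(T)+\Lambda T^{-2}.$$
For a large enough constant $T$, we get $S(T)\gtrsim\Lambda$, and (12) gives the conclusion.

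Suppose next that $\mu=p-1<m$, so that each $F_t$ is a hyperplane. If $S(T_0)\ge\Lambda/2$, use (12). Otherwise, for each $f\in\mathcal C'-\mathcal C'$, (11) provides a time $t$ with $D_t>1$ and $q_f(X_t/D_t)\le A_\varepsilon\delta$. Complete $X_t/D_t$ to an orthonormal basis of $H$ with vectors of $F_t$. Then (10) gives $\operatorname{tr}G_f\le A_\varepsilon\delta^2$. This proves the second assertion.

**Step 4. The case $j<\mu$: a larger subspace loses little volume.** If $S(N^\eta)\ge N^{1-\eta}$, then (12) gives $(\operatorname{diam}\mathcal C')^2\lesssim N^{-3\eta}$, and we are done. Assume from now on that
$$S(N^\eta)<N^{1-\eta}. \tag{13}$$

Call $t$ *regular* if $\dim F_t=j$ and $D_t>N^\eta$. For regular $t$, let $u_{t,1},\dots,u_{t,j}$ be the Gram–Schmidt basis of $F_t$, and put $u_{t,j+1}=X_t/D_t$. For other $t$, set all these vectors to zero. They are $\mathcal F_t$-measurable.

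Let $N'=\lfloor c\log N\rfloor$, fix $1\le\ell\le N'$, and put $I=\{t_-,\dots,t_+-\ell\}$. We shall show that, for some $t\in I$, the vectors $(u_{t,i})_{i\le j+1}$ meet the definition of a $(j+1,N')$-framed set for $\mathcal C'$ and this $\ell$. Define
$$\gamma_t=\operatorname{vol}(\Pi_{t,\ell}u_{t,i})_{i\le j+1},\qquad y_t=\log\omega_t+\log(1+D_t).$$
By (8), $y_{t+1}-y_t\le j\log L+\log(L+\log N)\le\log N$. By (F1) and (9), $y_{t_+}-y_{t_-}\ge-(j+\frac14)\tau\Lambda$. Therefore
$$\sum_{t\in I}\frac{y_{t+\ell}-y_t}{\ell}=\frac1\ell\sum_{i=0}^{\ell-1}(y_{t_+-i}-y_{t_-+i})\ge-(j+\tfrac14)\tau\Lambda-2\ell\log N. \tag{14}$$

By (13), the non-regular times contribute at most $N^{1-\eta}\log N=o(\Lambda)$ to the left side. For regular $t$, (5), (6) and (8) give
$$e^{y_{t+\ell}-y_t}\le\gamma_t+2L^{(j+1)\ell}N^{-\eta}\log N\le\gamma_t+o(1)\,e^{-(j+1)\tau\ell},$$
because $(e^\tau L)^{(j+1)\ell}\le e^{BN'}\le N^{\eta/3}$. Since $\gamma_t\le L^{(j+1)\ell}$, we obtain
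$$\frac{y_{t+\ell}-y_t}{\ell}\le-(j+1)\tau+B\,\mathbf 1\{\gamma_t\ge e^{-(j+1)\tau\ell}\}+o(1).$$
There are $(1-o(1))\Lambda$ regular times in $I$. Comparing with (14), we see that at least $\tau\Lambda/(2B)$ of them satisfy $\gamma_t\ge e^{-(j+1)\tau\ell}$.

Apply Lemma B.2(2) to the indicators of these events, and then use (7). With the vectors $u_{t,i}$ held fixed under $\mathbb Q$, this gives
$$\frac1{|I|}\sum_{t\in I}\mathbb Q\Big(\operatorname{vol}(\Pi_\ell u_{t,i})_{i\le j+1}\ge e^{-(j+1)\tau\ell}\Big)\ge\frac{\tau}{2BK}-o(1). \tag{15}$$

**Step 5. The candidates agree on the larger subspace.** Fix $0\le k\le\ell$ and $i\le j+1$. Put $x_t=L^{-k}\Pi_{t,k}u_{t,i}$, so that $\|x_t\|\le1$.

If $i\le j$, then $x_t\in F_{t+k}$. If $i=j+1$ and $t$ is regular, (8) shows that the component of $x_t$ orthogonal to $F_{t+k}$ is within $N^{-\eta}\log N$ of $X_{t+k}/(L^kD_t)$. It also shows that $1+D_{t+k}\le2L^kD_t$. In all cases, by (10), every $f\in\mathcal C'-\mathcal C'$ satisfies
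$$q_f(x_t)\le\delta+\frac{2q_f(X_{t+k})}{1+D_{t+k}}+2LN^{-\eta}\log N .$$
Thus (11) gives $\sum_{t\in I}q_f(x_t)^2\lesssim N^{1-\eta}$.

Now apply Lemma B.2(2) to the Hilbert–Schmidt operators $x_t\otimes x_t$. We have $q_f(x)^2=\operatorname{tr}(G_f\,x\otimes x)$ and $\|G_f\|_2\le4L^2$. The resulting bound therefore holds simultaneously for all $f$, including those that depend on the data. Using (7) and $\eta<1/4$, we get
$$\sup_{f\in\mathcal C'-\mathcal C'}\ \frac1{|I|}\sum_{t\in I}\mathbb E_{\mathbb Q}\,q_f(L^{-k}\Pi_ku_{t,i})^2\le A_\varepsilon N^{-\eta}. \tag{16}$$
There are $O(\log^2N)$ triples $(\ell,k,i)$. So (15) and (16) hold for all of them outside an event of probability $o(1)$.

Finally, hold the data fixed. Draw $t$ uniformly from $I$, and draw an independent covariate path from $\mathbb Q$. By (16) and Lemma B.1(2), the mean of $U_{\mathcal C'}(\Pi_ku_{t,i})$ is at most $A_\varepsilon L^kN^{-\kappa\eta}$. Hence (F2) for $(\mathcal C',N')$ fails with probability at most
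$$r(N'+1)A_\varepsilon L^{N'}e^{BN'}N^{-\kappa\eta}\le r(N'+1)A_\varepsilon N^{-\kappa\eta/3}=o(1).$$
By (15), (F1) and (F2) hold together with probability at least $\tau/(2BK)-o(1)\ge\pi_0$. Some fixed $t\in I$ attains this probability. That $t$ is regular, since (F1) fails for zero vectors, so its vectors are orthonormal. As $\ell\le N'$ was arbitrary, $\mathcal C'$ is $(j+1,N')$-framed. ∎

### Proof of Theorem 3.2

Let $\Sigma=\Sigma_0$, and let the $V_t$ be i.i.d. uniform.

**Step 1. A triangular family.** If $\mu\ge1$, choose $a_\mu^2>\lambda_1>\dots>\lambda_\mu>1$. In all cases put $\lambda_{\mu+1}=0$. For $g=(g_1,\dots,g_{\mu+1})$, define
$$\rho^g_v=\sum_{j\le\mu}\lambda_j\,e_j\otimes e_j+\sum_{j\le\mu+1}g_j(v)\,e_j\otimes e_1 .$$
Let $\mathcal G=\{g:\max_j\|g_j\|_{C^s}<R\}$. Choose $R\le\min(M,1/2)$ and $\nu>0$ so small that $\rho^g\in\mathcal R$ on $\mathcal G$ and
$$\lambda_j-R\ge e^{3\nu}\max(\lambda_{j+1},1)\qquad(1\le j\le\mu).$$
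Assumption 2.2 holds: the rank of $\rho^g_v$ is at most $\mu\le m$ if $\mu\ge1$, and its norm is at most $M$ if $\mu=0$.

Write $z_t^j=\langle Z_t,e_j\rangle$. The coordinates $j\ge2$ are independent Gaussian autoregressions that do not involve $g$, while
$$z^1_{t+1}=\lambda_1z_t^1+\sum_{i\le\mu+1}g_i(V_{t+1})z_t^i+\langle\epsilon_{t+1},e_1\rangle. \tag{17}$$

Let $1\le j\le\mu$. Conditionally on the covariates and all other noise coordinates, $z^j_t$ is an affine function of $\langle\epsilon_1,e_j\rangle$ with slope at least $(\lambda_j-R)^{t-1}$. Hence
$$\mathbb P\big(|z_t^j|\le e^{-\nu t}(\lambda_j-R)^t\big)\lesssim e^{-\nu t}.$$
For $j<i\le\mu+1$, we have $\mathbb E|z_t^i|\lesssim\max(\lambda_{j+1},1)^t$. Markov's inequality and a union bound give, uniformly on $\mathcal G$,
$$\mathbb P\Big(\exists t\ge t_0:\ \sum_{i=j+1}^{\mu+1}|z_t^i|>e^{-\nu t}|z_t^j|\Big)\lesssim e^{-\nu t_0}. \tag{18}$$

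We prove the first assertion with the supremum restricted to an arbitrary neighbourhood of an arbitrary $g^0\in\mathcal G$. The constant $c_\varepsilon$ may depend on this neighbourhood.

**Step 2. Priors on the nuisance functions.** Put $n_0=n$ and $n_j=\lceil A\log n_{j-1}\rceil$, where $A\nu>3(s+1)/d$. Then $n_\mu\asymp\log^{(\mu)}n$.

Take a smooth $\phi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For $1\le j\le\mu$, put $h_j=n_{j-1}^{-3/d}$ and
$$g_j(v)=g_j^0(v)+h_j^{s+1}\sum_{k\in\mathbb Z^d}\xi_{j,k}\,\phi(v/h_j-k),$$
where the $\xi_{j,k}$ are independent and uniform on $[-1,1]$. Then $\|g_j-g_j^0\|_{C^s}\lesssim h_j\to0$.

For $0\le j\le\mu$, let $\mathcal E_j$ be the experiment with parameter $g_{\mu+1}$ in which $g_1,\dots,g_\mu$ are drawn from these priors, and one observes $g_1,\dots,g_j$ and the $r$ trajectories up to time $n_j$. Our estimators are defined on $\mathcal E_0$.

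**Step 3. Each nuisance function costs one logarithm.** We show that $\mathcal E_{j-1}$ can be simulated from $\mathcal E_j$ with total variation error $o(1)$, uniformly in the parameter. Condition on all $g_i$ with $i\ne j$, and consider three laws for the trajectories up to time $n_{j-1}$:

- $P_1$ is the true law, with $g_j$ integrated out.
- $P_2$ uses a fresh independent copy of $g_j$ at every step of every trajectory.
- $P_3$ is defined like $P_2$, but omits the terms $i>j$ from (17) for $t\ge n_j$.

With probability $1-O(n_{j-1}^2h_j^d)=1-o(1)$, all $rn_{j-1}$ covariate values are more than $2h_j$ apart in sup-distance. On this event, the values of $g_j$ at these points involve disjoint sets of the $\xi_{j,k}$. So $\|P_1-P_2\|_{TV}=o(1)$.

Under $P_2$, given the past and $V_{t+1}$, the fresh value $g_j(V_{t+1})$ has an independent summand that is uniform on $[-h_j^{s+1},h_j^{s+1}]$. For $t\ge n_j$, the transition laws of $P_2$ and $P_3$ therefore differ in total variation by at most
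$$\frac{\sum_{i=j+1}^{\mu+1}|z_t^i|}{2h_j^{s+1}|z_t^j|}.$$
Couple the two processes step by step. Using (18), transferred from $P_1$ to $P_2$, we get
$$\|P_2-P_3\|_{TV}\le o(1)+r\,h_j^{-(s+1)}\sum_{t\ge n_j}e^{-\nu t}=o(1),$$
by the choice of $A$.

After time $n_j$, the transitions of $P_3$ involve only $g_1,\dots,g_{j-1}$ and known quantities. We can therefore continue the trajectories observed in $\mathcal E_j$ with these transitions, and discard $g_j$. The resulting law is within $\|P_1-P_2\|_{TV}$ of $P_3$, hence within $o(1)$ of $P_1$.

Composing these $\mu$ simulations, any procedure in $\mathcal E_0$ can be reproduced in $\mathcal E_\mu$, up to $o(1)$ in every probability.

**Step 4. The last experiment.** We have $\mathbb E(z_t^{\mu+1})^2\lesssim1$. By (17), the Kullback–Leibler divergence in $\mathcal E_\mu$ between parameters $g_{\mu+1}$ and $g_{\mu+1}'$ is $\lesssim n_\mu\|g_{\mu+1}-g_{\mu+1}'\|_{L^2}^2$.

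Let $h=1/\lceil n_\mu^{1/(2s+d)}\rceil$. Disjoint bumps and the Varshamov–Gilbert lemma [18, Chapter 2] give functions $\varphi_1,\dots,\varphi_J$ with
$$\|\varphi_k\|_{C^s}\le1,\qquad\|\varphi_k-\varphi_l\|_{L^2}\asymp h^s\quad(k\ne l),\qquad\log J\gtrsim h^{-d}.$$
For a small constant $\vartheta>0$, the hypotheses $g_{\mu+1}=g^0_{\mu+1}+\vartheta\varphi_k$ lie in the prescribed neighbourhood. Their mutual divergences are $\lesssim\vartheta^2\log J$. For $\vartheta$ small enough, Fano's inequality shows that every test among them has average error at least $1-\varepsilon-o(1)$ in $\mathcal E_\mu$. By Step 3, the same holds in $\mathcal E_0$.

Since $\|f\|_0\ge\sigma_{\mu+1}\|f_{1,\mu+1}\|_{L^2}$ and $h^s\asymp\psi_n$, the first assertion follows.

**Step 5. A single model.** For $k\ge1$, let
$$O_k=\big\{g\in\mathcal G:\ \mathbb P_g(\|\check\rho_n-\rho^g\|_0>\psi_n')>1-1/k\text{ for some }n\ge k\big\}.$$
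For fixed $n$, (17) shows that the divergence between $\mathbb P_g$ and $\mathbb P_{g'}$ tends to zero as $g'\to g$. The displayed probability is thus lower semicontinuous in $g$, and $O_k$ is open. It is dense by the local bound just proved. As $\mathcal G$ is open in a Banach space, Baire's theorem gives a point of $\bigcap_kO_k$. This proves the second assertion. ∎

### Proof of Theorem 3.3

Let the $V_t$ be i.i.d. uniform. We work on $\operatorname{span}(e_1,\dots,e_{r+1})$, in the coordinates $\zeta_t=(\langle Z_t,e_i\rangle/\sigma_i)_{i\le r+1}$. On the orthogonal complement, the operator is zero and the noise is independent with covariance given by $\Sigma_0$.

For $\lambda>1$, let $P_0$ be the model with coefficient matrix $\lambda I$ and noise covariance $I$. For a unit vector $u\in\mathbb R^{r+1}$, let $P_u$ have coefficient matrix and noise covariance
$$\lambda I-(\lambda-\lambda^{-1})uu^\top\qquad\text{and}\qquad I-(1-\lambda^{-2})uu^\top .$$
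All these operators have rank $r+1\le m$. By (4) and $K>1$, all the models belong to $\mathcal P_m$ if $\lambda$ is close enough to $1$. The operators of $P_u$ and $P_0$ are at $\|\cdot\|_0$-distance at least
$$\Delta=(\lambda-\lambda^{-1})\min_{i\le r+1}\sigma_i .$$

Only the coordinate $\langle u,\zeta_t\rangle$ has a different law under the two models. Since
$$(\lambda x-y)^2-(x-\lambda y)^2=(\lambda^2-1)(x^2-y^2),$$
the likelihood ratio telescopes. With $i$ indexing the trajectories,
$$\frac{dP_u}{dP_0}=\lambda^{nr}\exp\Big(-\frac{\lambda^2-1}{2}\sum_{i=1}^r\langle u,\zeta_n^{(i)}\rangle^2\Big)=\lambda^{nr}\exp\Big(-\frac{\lambda^{2n}-1}{2}\|\Gamma u\|^2\Big),$$
where, under $P_0$, $\Gamma$ is an $r\times(r+1)$ matrix of independent standard Gaussian variables.

The matrix $\Gamma$ has a unit null vector. The spherical cap of radius $\lambda^{-n}/(1+\|\Gamma\|)$ around it has uniform measure $\gtrsim\lambda^{-nr}(1+\|\Gamma\|)^{-r}$. On this cap, the exponential is at least $e^{-1/2}$. The uniform mixture $\bar P=\int P_u\,du$ therefore satisfies
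$$\frac{d\bar P}{dP_0}\gtrsim(1+\|\Gamma\|)^{-r}.$$
The law of $\Gamma$ does not depend on $n$, so $\int\min(dP_0,d\bar P)\ge c_1>0$ for all $n$. Every estimator then has error at least $\Delta/2$ with probability at least $c_1/2$, either under $P_0$ or under some $P_u$. ∎
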